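# Optimality of δ-Averages under Improper Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Rohwer showed that, under a proper prior, the renormalised δ-average over the posterior is the best estimator for δ-divergence loss. This report studies when the same formula remains optimal, in the sense of admissibility, under an improper prior. Their theorem is extended to a class of improper priors in arbitrary dominated models. For arbitrary location families with the uniform prior, we obtain a necessary Fourier condition, an explicit better rule when it fails, and a sufficient condition that reaches beyond recurrence. For polynomial tails these give the exact critical exponents.

The answer depends on δ. From one bivariate Cauchy observation, the δ-average is admissible for δ < 5/6 and strictly dominated for δ > 5/6. Dependence on δ occurs at every sample size.

## 1 Introduction

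The main theorem of Zhu and Rohwer [ZR95, Theorem 2.3] identifies the estimate $q$ with the least posterior expected δ-divergence from an unknown density $p$: the power $q^\delta$ is proportional to the posterior mean of $p^\delta$. See also [Sib69, CG99, Ama07]. They apply this formula to non-informative priors as well. There the average error of every rule may be infinite, so the theorem no longer ranks the rules. The δ-average could even be beaten at every parameter value.

For compact parameter spaces, a recent complete class theorem for these losses is given in [BPS26]. Most work on improper priors concerns the Kullback–Leibler case $\delta=1$. Gaussians are treated in [Kom01, BGX08], Gamma models in [Kom26], and infinitely divisible location models in [TM23, TM26]. The guiding principle, due to Brown [Bro71] and Eaton [Eat92], links admissibility to recurrence of a Markov process.

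For $0<\delta<1$, the closest results concern a Gaussian mean. The uniform prior gives an admissible rule in one dimension and an inadmissible one in three or more [GMD08]; see also [MMO19]. This literature [MS12, MMO19] is guided by Brown's heuristic [Bro79] that admissibility depends on the model and prior rather than on the loss.

We give criteria for arbitrary location densities, and they show that this heuristic fails within the family of δ-divergences. Suppose the density on $\mathbb R^d$, $d\le2$, has tails of order $|x|^{-d-m}$, as does the t distribution with $m$ degrees of freedom. With one observation, the δ-average is admissible if

$$m>\frac d3\qquad\text{and}\qquad\frac{d-2m}{2(d+m)}<\delta<\frac{d+3m}{2(d+m)}.\tag{1.1}$$

It is strictly dominated if any of these inequalities is strictly reversed. Recurrence of Eaton's chain would require $m\ge d$. To our knowledge, the criteria in Theorems 3.1 and 3.4 and the thresholds in §4 are new.

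Several ideas are borrowed. Approximating an improper prior by proper ones is Blyth's method [Bly51], and Theorem 2.2 adapts Eaton's argument to the present loss. Showing first that a total improvement is finite, and then that it vanishes, is in the spirit of [Bro66]. Our dominating rule is modelled on the Chung–Fuchs test [CF51] and on flows of finite energy [Lyo83]. Heavy tails were already known to spoil the admissibility of invariant point estimators [Per70].

Arbitrary models are treated in §2 and location families in §3. The critical exponents are computed in §4, and §5 discusses what remains open.

## 2 General Theory

**Notation.** Throughout, $0<\delta<1$ and $\beta:=1-\delta$. We write $X\lesssim Y$ for $X\le CY$, where $C$ does not depend on the running variables, and $X\asymp Y$ when this holds in both directions.

### 2.1 The δ-average for an improper prior

Let $\pi$ be a σ-finite prior for $\theta$. The data $x$ have density $P(x|\theta)$, and the density to be estimated is $p_\theta(y)$. Both are jointly measurable and refer to σ-finite base measures. Assume that $P(x):=\int P(x|\theta)\pi(d\theta)$ is finite almost everywhere, and discard the set where it vanishes.

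A rule $\tau$ measurably assigns a density $\tau(x)=\tau(\cdot|x)$ to the data. Its loss and risk are given by

$$D_\delta(p,q):=\frac1{\delta\beta}\Big(1-\int p^\delta q^\beta\Big),\qquad E_\delta(\tau|\theta):=\int P(x|\theta)\,D_\delta(p_\theta,\tau(x))\,dx .$$

The δ-average is

$$\tau_\delta(y|x):=\Big(\frac{Q(x,y)}{\zeta(x)}\Big)^{1/\delta},\quad Q(x,y):=\int P(x|\theta)p_\theta(y)^\delta\pi(d\theta),\quad \zeta(x):=\|Q(x,\cdot)\|_{1/\delta}.$$

It is well defined, since Minkowski's inequality gives $0<\zeta(x)\le P(x)$.

**Definition 2.1 (Admissibility)** We call $\tau_\delta$ *admissible* if every rule $\tau$ with $E_\delta(\tau|\theta)\le E_\delta(\tau_\delta|\theta)$ for π-almost all $\theta$ equals $\tau_\delta$ for almost all data. We call it *strictly dominated* if some rule has smaller risk at every $\theta$.

For the location families below, the first property implies admissibility in the usual sense.

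Given a rule $\tau$, put

$$\psi:=(\tau/\tau_\delta)^\beta-1\ \text{ on }\{\tau_\delta>0\},\qquad \Delta(x):=\delta\beta\,D_\delta(\tau_\delta(x),\tau(x))\in[0,1].$$

Write $\psi_1:=\psi\,1_{\{|\psi|\le1\}}$ and $\psi_2:=\psi\,1_{\{\psi>1\}}$, so that $\psi=\psi_1+\psi_2$.

**Lemma 2.1** *For π-almost all $\theta$,*

$$\delta\beta\,[E_\delta(\tau_\delta|\theta)-E_\delta(\tau|\theta)]=\iint P(x|\theta)\,p_\theta^\delta\,\tau_\delta^\beta\,\psi\,dy\,dx.\tag{2.1}$$

*For almost all $x$,*

$$\int\psi\,\tau_\delta\,dy=-\Delta(x),\qquad\int(\psi_1^2+\psi_2^{1/\beta})\,\tau_\delta\,dy\lesssim\Delta(x).\tag{2.2}$$

**Proof:** For almost all $\theta$, the function $P(x|\theta)p_\theta(y)^\delta$ vanishes almost everywhere on $\{Q=0\}$. This gives (2.1). The identity in (2.2) is the definition of $D_\delta$.

Let $\Lambda(t):=\beta((1+t)^{1/\beta}-1)-t$ for $t\ge-1$. Since $\int(1+\psi)^{1/\beta}\tau_\delta\le1$, we have $\int\Lambda(\psi)\tau_\delta\le\Delta$. The function $\Lambda$ is continuous and positive away from zero. It is of order $t^2$ at zero and $t^{1/\beta}$ at infinity. The inequality follows. □

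### 2.2 Optimality in an arbitrary model

**Theorem 2.2** *Suppose that $h_n(\theta)$ and $c_n(x)$ take values in $[0,1]$ and tend to 1 pointwise, that $h_n\in L^2(\pi)$, and that*

$$\sup_n\iint(h_n(\theta)-c_n(x))^2P(x|\theta)\,dx\,\pi(d\theta)<\infty.\tag{2.3}$$

*Then, for every rule $\tau$,*

$$\lim_n\int h_n^2\,[E_\delta(\tau|\theta)-E_\delta(\tau_\delta|\theta)]\,\pi(d\theta)=\int\zeta(x)\,D_\delta(\tau_\delta(x),\tau(x))\,dx\in[0,\infty].$$

*In particular, $\tau_\delta$ is admissible.*

**Proof:** Let $d\nu:=P(x|\theta)p_\theta^\delta\tau_\delta^\beta\,dy\,dx\,\pi(d\theta)$. Put

$$u:=\frac{\psi}{\sqrt{2+\psi}},\qquad v_n:=(h_n-c_n)\sqrt{2+\psi}.$$

Hölder's inequality gives $\int p_\theta^\delta\tau_\delta^\beta(2+\psi)\,dy\le2$. Hence $v_n$ is bounded in $L^2(\nu)$. Since $|\psi|\le2+\psi$, both $h_n^2\psi$ and $c_n^2\psi$ are ν-integrable.

By Lemma 2.1, $\delta\beta$ times the integral on the left equals $S_n-J_n$, where

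$$S_n:=\int c_n^2\,\Delta\,\zeta\,dx,\qquad J_n:=\int(h_n^2-c_n^2)\,\psi\,d\nu.$$

Fatou's lemma and $c_n\le1$ give $S_n\to S:=\int\Delta\zeta$. By (2.2), $\|c_nu\|_2^2\lesssim S_n$, so

$$|J_n|\le2\|c_nu\|_2\|v_n\|_2+\|v_n\|_2^2\lesssim\sqrt{S_n}+1.$$

This settles the case $S=\infty$.

If $S<\infty$, then $u\in L^2(\nu)$. The sequence $|v_n|$ is bounded in $L^2(\nu)$ and tends to zero pointwise, hence weakly. Therefore $|J_n|\le2\int|u||v_n|\,d\nu\to0$. □

For a proper prior, $h_n=c_n=1$ recovers the theorem of [ZR95] for $0<\delta<1$. When $c_n$ is the posterior mean of $h_n$, the integral in (2.3) is the Dirichlet form of Eaton's chain, which moves from $\theta$ to a sample and then to a posterior draw. Condition (2.3) does not involve δ. The criteria of the next section do.

## 3 Location Families with the Uniform Prior

### 3.1 The tilted distribution

Let $f$ be any density on $\mathbb R^d$, let $p_\theta:=f(\cdot-\theta)$, and let $\pi$ be Lebesgue measure. The data are $k$ independent draws $x_1,\dots,x_k$ from $p_\theta$.

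Represent the data by $x:=x_1$ and the ancillary $a:=(a_2,\dots,a_k)$, where $a_i:=x_i-x_1$. The error $\varepsilon:=x-\theta$ and the ancillary have joint density

$$F_a(v):=\prod_{i=1}^kf(a_i+v),\qquad a_1=0.$$

For $k=1$ there is no ancillary. In terms of $z:=y-x$, the δ-average is

$$q(z|a):=\Big(\frac{Q(a,z)}{\zeta(a)}\Big)^{1/\delta},\quad Q(a,z)=\int F_a(v)f(z+v)^\delta dv,\quad\zeta(a)=\|Q(a,\cdot)\|_{1/\delta}\le\int F_a.$$

**Definition 3.1 (Tilted distribution)** Let $(\varepsilon,A,Z)$ have density

$$\gamma^{-1}F_a(v)\,f(z+v)^\delta\,q(z|a)^\beta,\qquad\gamma:=\int\zeta(a)\,da\in(0,1].$$

Put $W:=(A,Z)$. From now on $\mathbb E$, $\Pr$ and norms of random variables refer to this distribution, unless stated otherwise.

Thus $A$ has density $\zeta/\gamma$, and $Z$ given $A$ has density $q(\cdot|A)$. The conditional density of $\varepsilon$ given $W$ is

$$K(v):=F_A(v)\,f(Z+v)^\delta/Q(A,Z).$$

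The set $\{Q=0\}$ contributes nothing to the risk at any $\theta$. So (2.1) becomes

$$\delta\beta\,[E_\delta(\tau_\delta|\theta)-E_\delta(\tau|\theta)]=\gamma\,\mathbb E\,\psi(\theta+\varepsilon,W)\qquad\text{for every }\theta.\tag{3.1}$$

**Definition 3.2 (Symbol)** For $\xi\in\mathbb R^d$, let

$$\Gamma(\xi,W):=\mathbb E[e^{i\xi\cdot\varepsilon}|W]-\mathbb E[e^{i\xi\cdot\varepsilon}|A],\qquad\Psi(\xi):=\mathbb E|\Gamma(\xi,W)|^2.$$

### 3.2 A necessary condition

**Theorem 3.1** *If $1/\Psi$ is integrable near the origin, then $\tau_\delta$ is strictly dominated.*

**Proof:** We first find a square integrable perturbation with non-negative first order gain. We then smooth it so that this gain exceeds the second order cost everywhere.

*Step 1.* Let $B$ be a ball about zero on which $1/\Psi$ is integrable. Choose a non-zero Schwartz function $w\ge0$ of the form $w(x)=\int_Be^{i\xi\cdot x}\omega(\xi)\,d\xi$. The squared modulus of a Schwartz function with sufficiently small spectrum will do. Define

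$$\varphi_0(x,W):=\operatorname{Re}\int_Be^{i\xi\cdot x}\,\omega(\xi)\,\frac{\overline{\Gamma(\xi,W)}}{\Psi(\xi)}\,d\xi.$$

Since $\mathbb E\int_B|\Gamma|/\Psi\le\int_B\Psi^{-1/2}<\infty$, Fubini's theorem applies. We have $\mathbb E[\Gamma|A]=0$ and $\mathbb E[e^{i\xi\cdot\varepsilon}\overline\Gamma]=\Psi$. Together with Plancherel's theorem, these give

$$\mathbb E[\varphi_0(x,W)|A]=0,\qquad\mathbb E\varphi_0(\theta+\varepsilon,W)=w(\theta),\qquad\int\mathbb E\varphi_0^2\,dx\lesssim\int_B\frac1\Psi<\infty.\tag{3.2}$$

*Step 2.* Let $[t]$ denote $t$ clipped to $[-1,1]$. There is a constant $C_1$ with

$$(1+[t])^{1/\beta}\le1+t/\beta+C_1t^2\qquad\text{for all real }t.$$

Suppose that $\varphi$ satisfies $\mathbb E[\varphi(x,W)|A]=0$, and put $\sigma(x,A):=\mathbb E[\varphi(x,W)^2|A]$. Consider the rule

$$\tau(y|x,a)\propto q(z|a)\,\big(1+[\varphi(x,a,z)]\big)^{1/\beta}.\tag{3.3}$$

Its normalising constant lies in $(0,1+C_1\sigma]$. Hence

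$$\psi\ge(1+[\varphi])(1-C_1\sigma)-1\ge\varphi-\varphi^2-2C_1\sigma.\tag{3.4}$$

*Step 3.* Let $\sigma_0$ correspond to $\varphi_0$, and put

$$V(\theta):=\mathbb E\big[\varphi_0(\theta+\varepsilon,W)^2+2C_1\sigma_0(\theta+\varepsilon,A)\big].$$

By (3.2), $V_0:=\int V$ is finite and positive. Let $U$ be the probability density proportional to $e^{-|x|}$, and define the probability density

$$\lambda:=U*\sum_{n\ge0}2^{-n-1}(V/V_0)^{*n}.$$

It is bounded and positive, and $V*\lambda\le2V_0\lambda$. Also $\lambda(x-y)\ge e^{-|y|}\lambda(x)$, so $w*\lambda\ge b\lambda$ with $b:=\int w(y)e^{-|y|}dy>0$.

Use $\varphi:=t\,\varphi_0*\lambda$ in (3.3), with the convolution taken in $x$. Jensen's inequality gives $\varphi^2\le t^2\varphi_0^2*\lambda$. By (3.2) and (3.4),

$$\mathbb E\psi(\theta+\varepsilon,W)\ge t\,(w*\lambda)(\theta)-t^2(V*\lambda)(\theta)\ge t\,(b-2V_0t)\,\lambda(\theta).$$

For $t=b/(4V_0)$ this is positive at every $\theta$. Now apply (3.1). □

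**Corollary 3.2** *Let $d\ge3$. Then $\tau_\delta$ is strictly dominated under either of the following conditions.*

*(a) The functions $|x|f$ and $f^\delta$ are integrable.*

*(b) The density $f$ is a continuous, strictly decreasing function of $|x|$, and $|x|f^{k+\delta}$ is integrable.*

**Proof:** In both cases $\mathbb E[\,|\varepsilon|\mid W]$ is finite almost surely. Under (a), this holds because the tilted density of $(\varepsilon,A)$ is at most $F_a(v)/\gamma$. Under (b), for $|a_i|,|z|\le L$, each factor of the integrand is bounded by its value at radius $(|v|-L)_+$. This bound also shows that $\mu(a,z):=\mathbb E[\varepsilon|a,z]$ is continuous.

It suffices to prove $\Psi(\xi)\gtrsim|\xi|^2$ near zero. Otherwise there are $\xi_n\to0$ with $\Psi(\xi_n)/|\xi_n|^2\to0$ and $\xi_n/|\xi_n|\to u$. With $Z'$ a conditionally independent copy of $Z$ given $A$,

$$\Psi(\xi)=\tfrac12\,\mathbb E\big|\mathbb E[e^{i\xi\cdot\varepsilon}|A,Z]-\mathbb E[e^{i\xi\cdot\varepsilon}|A,Z=Z']\big|^2.$$

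Fatou's lemma then shows that $u\cdot\mu(A,Z)=c(A)$ almost surely, for some function $c$. That is,

$$\int(u\cdot v-c(a))\,F_a(v)\,f(z+v)^\delta\,dv=0\qquad\text{for almost all }(a,z).$$

Under (a), take Fourier transforms in $z$. The transform of $f^\delta$ has no zero near the origin. So $t\mapsto\int e^{it(u\cdot v-c(a))}F_a(v)\,dv$ is constant near zero, which is impossible when $\int F_a>0$.

Under (b), continuity makes $u\cdot\mu(0,z)$ constant in $z$. Reflection in the hyperplane orthogonal to $u$ shows that it is zero at $z=0$ and negative at $z=u$. This is again a contradiction. □

### 3.3 Sufficient conditions

We first record what Theorem 2.2 gives.

**Corollary 3.3** *Let $d\le2$. Suppose that a translation equivariant point estimate $\hat\theta$ has error $T:=\hat\theta-\theta$, and that $|T|>R$ has sampling probability $O(R^{-d})$. Then $\tau_\delta$ is admissible for every δ.*

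**Proof:** In this proof, expectations refer to the sampling distribution. The tail bound gives

$$\mathbb E(1-\cos\xi\cdot T)\lesssim|\xi|^d\log(2+1/|\xi|).$$

Let $\mathcal E(h,h):=\mathbb E\int(h(\theta+T)-h(\theta))^2d\theta$ and $g_i(\theta):=\exp(-4^{-i}|\theta|^2)$. By Plancherel's theorem,

$$0\le\mathcal E(g_i,g_l)\lesssim l\,2^{-(l-i)d}\qquad(1\le i\le l).$$

So $h_n:=n^{-1}\sum_{i=n+1}^{2n}g_i$ has bounded energy and tends to 1. Apply Theorem 2.2 with $c_n:=h_n(\hat\theta)$. □

For Gaussians, Corollaries 3.2 and 3.3 show that the $d$-dimensional form of the rule in [ZR95, Corollary 4.4] is admissible exactly when $d\le2$.

The next criterion averages the error given $W$ before taking its norm. A large error then counts for little if it remains improbable after $Z$ is seen.

**Notation.** Let $I$ range over the cubes of the grid of side $R$. Put $\ell:=\max(2,1/\delta)$ and

$$B_I:=\mathbb E\big[\min(1,|\varepsilon|/R)\,1_{\{\varepsilon\in I\}}\,\big|\,W\big],\qquad N_j(R):=\sum_I\|B_I\|_j.$$

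**Theorem 3.4** *If $N_j(R)=O(R^{-d/j})$ as $R\to\infty$, for both $j=2$ and $j=\ell$, then $\tau_\delta$ is admissible.*

**Proof:** Suppose that $\tau$ is at least as good as $\tau_\delta$ for almost all $\theta$. Put $\bar\Delta(x):=\mathbb E\Delta(x,A)$. The exponent conjugate to $\ell$ is $\ell'=\min(2,1/\beta)$. By (2.2),

$$\mathbb E\psi(x,W)=-\bar\Delta(x),\qquad\mathbb E\big[\psi_1(x,W)^2+\psi_2(x,W)^{\ell'}\big]\lesssim\bar\Delta(x).\tag{3.5}$$

Fix a compactly supported Lipschitz function $H$, with values in $[0,1]$, that equals 1 on $[-1,1]^d$. Let

$$h(\theta):=H((\theta-\theta_0)/R),\qquad G(x,W):=\mathbb E[h(x-\varepsilon)-h(x)|W].$$

Integrate (3.1) against $h$ and substitute $x=\theta+\varepsilon$. This is legitimate because $\mathbb E|\psi(\theta+\varepsilon,W)|\le1+1/\gamma$ and $\mathbb E|\psi(x,W)|\le2$. We obtain

$$\int h\,\bar\Delta\,dx\le\int\mathbb E[G\psi]\,dx.\tag{3.6}$$

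Let $S_I:=\operatorname{supp}h\cup(\operatorname{supp}h+I)$. This set is covered by a bounded number of cubes of side $R$, and

$$|G(x,W)|\lesssim\sum_IB_I\,1_{S_I}(x).\tag{3.7}$$

Let $M_R\le R^d$ be the supremum of $\int\bar\Delta$ over all translates of $[0,R]^d$. Apply Hölder's inequality on each $S_I$, use (3.5), and take the supremum over $\theta_0$ in (3.6). For large $R$ this gives

$$M_R\lesssim R^{d/2}N_2(R)\,M_R^{1/2}+R^{d/\ell}N_\ell(R)\,M_R^{1/\ell'}\lesssim M_R^{1/2}+M_R^{1/\ell'}.$$

Both exponents are below one. So $M_R$ is bounded, and $\bar\Delta$ is integrable. By (3.5), $\psi_1\in L^2$ and $\psi_2\in L^{\ell'}$ for the measure $dx\otimes\Pr$.

Now set $\theta_0=0$ and let $R\to\infty$. By (3.7), $G$ is bounded in $L^2$ and in $L^\ell$. It tends to zero pointwise, hence weakly in both spaces. The right side of (3.6) therefore tends to zero, while the left side tends to $\int\bar\Delta$. Thus $\Delta=0$ almost everywhere. □

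For $d\le2\le j$ we have $\min(1,t)\le t^{d/j}$. Minkowski's inequality and integration over $z$ give, respectively,

$$N_j(R)\le R^{-d/j}\int|v|^{d/j}\|K(v)\|_j\,dv,\qquad\mathbb E K(v)^{1/\delta}\le\frac1\gamma\int F_a(v)^{1/\delta}\zeta(a)^{1-1/\delta}da.\tag{3.8}$$

**Corollary 3.5** *Let $d\le2$, $k=1$ and $\delta\le1/2$. If $\int|x|^{d/2}f<\infty$, then $\tau_\delta$ is admissible.*

**Proof:** Here $\zeta=\gamma$, so (3.8) gives $\|K(v)\|_j\le f(v)/\gamma$ for $2\le j\le1/\delta$. Apply Theorem 3.4. □

## 4 Optimal Estimators for Polynomial Tails

**Notation.** Let $\langle x\rangle:=1+|x|$, $m>0$ and $s:=d+m$.

### 4.1 Tails of t type

**Theorem 4.1 (Critical exponents)** *Suppose that $f(x)\asymp\langle x\rangle^{-s}$ on $\mathbb R^d$.*

*(i) Let $d\le2$ and $k=1$, and put*

$$\kappa:=\min\{3m,\ m+2(1-\delta)s,\ 2m+2\delta s\}.$$

*Then $\tau_\delta$ is admissible if $\kappa>d$, and strictly dominated if $\kappa<d$.*

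*(ii) Let $d\le2$ and $k\ge2$. Then $\tau_\delta$ is admissible if $(k-1)m\ge d$, and strictly dominated otherwise.*

*(iii) Let $d\ge3$, and let $f$ also be a continuous, strictly decreasing function of $|x|$. Then $\tau_\delta$ is strictly dominated for all $k$, $m$ and δ.*

**Proof:** For lower bounds on $\Psi$, let $\xi$ be small and put

$$R:=1/|\xi|,\qquad u:=R\xi,\qquad g(a,z):=\mathbb E[1-\cos\xi\cdot\varepsilon\mid a,z].$$

We have $\Psi\ge\mathbb E\operatorname{Var}(g|A)$. For any two sets $S_0,S$ of values of $z$,

$$\operatorname{Var}(g|a)\ge\Pr(S_0|a)\Pr(S|a)\Big(\inf_Sg-\sup_{S_0}g\Big)_+^2.\tag{4.1}$$

*Step 1: the tilted distribution for $k=1$.* Integrating over $|v|\le1$ gives $Q(z)\gtrsim\langle z\rangle^{-s\delta}$. Jensen's inequality gives

$$Q(z)\le\Big(\int f(v)f(z+v)\,dv\Big)^\delta\lesssim\langle z\rangle^{-s\delta},$$

because one of $|v|$ and $|z+v|$ is at least $|z|/2$. Hence, at $Z=z$,

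$$q(z)\asymp\langle z\rangle^{-s},\qquad K(v)\asymp\langle v\rangle^{-s}\langle z+v\rangle^{-s\delta}\langle z\rangle^{s\delta}.\tag{4.2}$$

*Step 2: admissibility in (i).* Assume $\kappa>d$ and let $j\in\{2,\ell\}$. If $\langle z+v\rangle>\langle v\rangle/2$, then $\langle z\rangle\le3\langle z+v\rangle$. Otherwise $\langle z\rangle\asymp\langle v\rangle$. So $K\lesssim K_1+K_2$, where

$$K_1:=\langle v\rangle^{-s}\min\Big(1,\frac{\langle z\rangle}{\langle v\rangle}\Big)^{s\delta},\qquad K_2:=\langle v\rangle^{-s\beta}\langle z+v\rangle^{-s\delta}\,1_{\{\langle z+v\rangle\le\langle v\rangle/2\}}.$$

Since $d<(j+1)m$ and $d<j(m+s\delta)$, we can choose $\eta\ge0$ with

$$d/j-m<\eta<\min(s\delta,m/j).$$

Then $K_1\le\langle v\rangle^{-s-\eta}\langle z\rangle^\eta$ and $\|\langle Z\rangle^\eta\|_j<\infty$. As in (3.8), the contribution of $K_1$ to $N_j(R)$ is

$$\lesssim R^{-d/j}\int\langle v\rangle^{d/j-s-\eta}\,dv\lesssim R^{-d/j}.$$

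For $K_2$, split the range of $v$ into shells $C_\rho:=\{\rho\le\langle v\rangle<2\rho\}$, for $\rho=1,2,4,\dots$. If $v\in C_\rho$ and $K_2\ne0$, then $q(z)\lesssim\rho^{-s}$ and $\langle z+v\rangle\le\rho$. The function $\langle\cdot\rangle^{-s\delta}1_{\{\langle\cdot\rangle\le\rho\}}$ has Lebesgue $L^{j/2}$ norm $\lesssim\rho^{(2d/j-s\delta)_+}\log2\rho$.

Apply Young's convolution inequality with exponents $j/(j-1)$ and $j/2$. The contribution of this shell to $\|B_I\|_j$ is

$$\lesssim\min(1,\rho/R)\,|I\cap C_\rho|^{1-1/j}\,\rho^{-s\beta-s/j+(2d/j-s\delta)_+}\log2\rho.$$

Considering $\rho\le R$ and $\rho>R$ separately, we find

$$\min(1,\rho/R)\sum_I|I\cap C_\rho|^{1-1/j}\lesssim\rho^dR^{-d/j}.$$

So $K_2$ contributes at most a constant times $R^{-d/j}\sum_\rho\rho^{\alpha_j}\log2\rho$, where

$$\alpha_j:=\max\Big\{d-s\beta-\frac sj,\ \frac{d-(j+1)m}j\Big\}.$$

The second entry is negative because $d<3m$. The first equals $(d-m-2s\beta)/2<0$ for $j=2$, and $-m$ for $j=1/\delta$. The series converges, and Theorem 3.4 applies.

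*Step 3: if $k=1$ and $\kappa\le2$, then $\Psi(\xi)\gtrsim|\xi|^\kappa$ in any dimension.* Take $S_0:=\{|z|\le1\}$ and

$$b(\xi):=\int(1-\cos\xi\cdot v)\,\langle v\rangle^{-s-s\delta}\,dv.$$

By (4.2), $g\lesssim b$ on $S_0$. Integration over $|v-Ru|\le R/4$ gives $b\gtrsim R^{-m-s\delta}$. Also $b\lesssim R^{-\eta}$ for each $0<\eta<\min(2,m+s\delta)$.

Suppose first that $\kappa=2(m+s\delta)$. Take $S:=\{|z|\ge t\}$ with $t\ge2$. For $z\in S$ and $|v|\ge t$, (4.2) gives $K(v)\ge c\,t^{s\delta}\langle v\rangle^{-s-s\delta}$, with $c>0$ independent of $t$. For fixed $t$, the region $|v|<t$ contributes $O(R^{-2})=o(b)$ to $b$. So $g\ge\frac12c\,t^{s\delta}b$ on $S$ for large $R$. Fixing $t$ large enough, (4.1) gives $\Psi\gtrsim b^2\gtrsim R^{-\kappa}$.

Otherwise $\kappa=m+2r$, where $r:=\min(m,s\beta)$. Take $S:=\{|z-Ru|\le R/4\}$, so that $\Pr(S)\asymp R^{-m}$. For $z\in S$ and $|z+v|\le R/4$, we have $|v|\asymp R$ and $\xi\cdot v\in[-3/2,-1/2]$. Therefore

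$$g(z)\gtrsim R^{-s\beta}\int_{|y|\le R/4}\langle y\rangle^{-s\delta}dy\gtrsim R^{-s\beta}\max(1,R^{d-s\delta})=R^{-r}.$$

Since $r<\min(2,m+s\delta)$, we have $b=o(R^{-r})$. Now (4.1) gives $\Psi\gtrsim R^{-m-2r}$.

With Theorem 3.1, this completes (i).

*Step 4: domination in (ii).* Consider ancillaries with $|a_i-(i-1)Ru|\le R/4$ for $2\le i\le k$. The points $a_1,\dots,a_k$ have mutual distances between $R/2$ and $kR$. For any $v$, at most one $|a_i+v|$ is below $R/4$. Hence $\int F_a\lesssim R^{-(k-1)s}$.

If $|z-a_i|\le1$, integration over $|v+a_i|\le1$ gives $Q(a,z)\gtrsim R^{-(k-1)s}$. It follows that $\zeta(a)\asymp R^{-(k-1)s}$, so these ancillaries have probability $\asymp R^{-(k-1)m}$. It also follows that, for such $z$,

$$q(z|a)\gtrsim1,\qquad\Pr\big(|\varepsilon+a_i|>\sqrt R\,\big|\,a,z\big)\lesssim R^{-s\delta/2}.$$

Thus $g(a,z)=1-\cos\xi\cdot a_i+o(1)$ uniformly. We have $\xi\cdot a_1=0$ and $\xi\cdot a_2\in[3/4,5/4]$. Applying (4.1) to the unit balls about $a_1$ and $a_2$ gives $\Psi\gtrsim|\xi|^{(k-1)m}$. Theorem 3.1 applies when $(k-1)m<d$.

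*Step 5: admissibility in (ii).* Assume $(k-1)m\ge d$. Let $\hat\theta$ be the first member of the closest pair of sample points, and let $L$ be the distance between that pair. Work under the sampling distribution with $\theta=0$, and let $R\ge2$.

If $L>R/4$, at least $k-1$ points have norm above $R/8$. This has probability $O(R^{-d})$.

Otherwise let $t\le R/2$ be the least of $1,2,4,\dots$ with $L\le t$. For a given pair $(i,j)$, the event $\{|x_i|>R,\ |x_j-x_i|\le t\}$ has probability $\lesssim R^{-m}\,t^dR^{-s}$. If $t>1$, at least $(k-3)_+$ of the other points must have norm above $t/4$. This is an independent event of probability $\lesssim t^{-(k-3)_+m}\le t^{2m-d}$.

Each $t$ therefore contributes $O(R^{-d-2m}t^{2m})$ to the probability that $|\hat\theta|>R$. The sum over $t$ is $O(R^{-d})$, and Corollary 3.3 applies.

*Step 6: part (iii).* If $(k+\delta)s>d+1$, use Corollary 3.2(b). Otherwise $k=1$ and $m+s\delta\le1$. Then $\kappa\le2<d$, so Step 3 and Theorem 3.1 apply. □

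The theorem covers the t distributions. We note four consequences.

- The condition $\kappa>d$ is exactly (1.1). For one bivariate Cauchy observation ($d=2$, $m=1$), the transition is at $\delta=5/6$.
- There can be two transitions. For $d=k=1$ and $m=2/5$, the δ-average is admissible for $1/14<\delta<11/14$, and strictly dominated for $\delta<1/14$ or $\delta>11/14$.
- Admissibility is not monotone in the sample size. For the bivariate Cauchy family, the Hellinger rule $\tau_{1/2}$ is admissible for $k=1$, strictly dominated for $k=2$, and admissible for all $k\ge3$.
- The moment order $d/2$ in Corollary 3.5 cannot be lowered. If $m<d/2$, then $\kappa<d$ for small δ.

### 4.2 One-sided tails

In Theorem 4.1 the dependence on δ appears only for $k=1$. With one-sided tails it appears at every sample size.

**Theorem 4.2** *Let $d=1$, $k\ge1$ and $1/(k+1)<m<1/k$. Let $f(x)=m(1+x)^{-1-m}$ for $x\ge0$, and $f(x)=0$ otherwise. Then $\tau_{1/2}$ is admissible, whereas $\tau_\delta$ is strictly dominated on the non-empty interval*

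$$\frac{1+m}{2-(k-1)m}<\delta<1.$$

**Proof:** Theorems 3.1 and 3.4 use only that $x-\theta$ and the ancillary have a joint density free of $\theta$. We may therefore take $x$ to be the sample minimum. The ancillary consists of its index and the $k-1$ other differences $a_i\ge0$.

Put $M(a):=\prod_if(a_i)$. Then $F_a(v)=f(v)\prod_if(a_i+v)\le f(v)M(a)$. Integrating over $0\le v\le1$ gives $Q(a,z)\gtrsim M(a)$ for $0\le z\le1$. Hence $\zeta(a)\asymp M(a)$.

For $\delta=1/2$, (3.8) gives, for $v\ge0$,

$$\|K(v)\|_2^2\lesssim\langle v\rangle^{-2s}\Big(\int_0^\infty\langle t\rangle^s\langle t+v\rangle^{-2s}dt\Big)^{k-1}\lesssim\langle v\rangle^{-2s-(k-1)m}.$$

Since $(k+1)m>1$, the integral $\int|v|^{1/2}\|K(v)\|_2\,dv$ is finite. Theorem 3.4 proves admissibility.

For general δ, use the notation of (4.1). The event that all $a_i\in[R,2R]$ has probability $\asymp R^{-(k-1)m}$. Fix such an $a$.

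On $S_0:=[0,1]$ we have $q\gtrsim1$ and $K\lesssim f$, so $g=o(1)$.

On $S:=[-2R,-R]$, integration over $|z|\le v\le|z|+1$ gives $Q\gtrsim R^{-s}M(a)$. Hence $\Pr(S|a)\gtrsim R^{1-s/\delta}$. For $z\in S$, the density $K$ is supported on $[|z|,\infty)$ and decreases there. It is therefore a mixture of uniform densities on intervals starting at $|z|$. The average of $1-\cos$ over any interval starting in $[1,2]$ is bounded below by a positive constant. So $g\gtrsim1$ on $S$.

By (4.1), $\Psi(\xi)\gtrsim|\xi|^{(k-1)m+s/\delta-1}$. The exponent is below one on the stated interval, and Theorem 3.1 applies. □

## 5 Conclusions and discussions

Under a proper prior, all the δ-averages are optimal together, each for its own divergence. Theorem 2.2 preserves this for improper priors satisfying (2.3). Beyond that class the δ-averages can separate. The same model, prior and sample size may give an admissible rule for one δ and a strictly dominated rule for another. Consequently, no criterion that ignores δ can characterise their admissibility. This includes recurrence of Eaton's chain.

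The conditions of Theorems 3.1 and 3.4 involve δ through the tilted distribution. They require no smoothness or symmetry of $f$, and for polynomial tails they meet at the same critical exponent.

We have not shown that these conditions decide every location family. In particular, the boundary $\kappa=d$ in Theorem 4.1(i) remains open. The endpoints $\delta=0,1$, where the loss is unbounded, are not treated here. Nor do we claim that the improved rule (3.3) is itself admissible.
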